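# A Sharp Condition for Estimating the Number of Canonical Coordinates at Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This study concerns the number $r$ of nonzero canonical correlations between two Gaussian vectors of dimensions $p$ and $q$, observed $n$ times with $p+q\le(1-\delta)n$. No bound is placed on $r$. We minimize the sum-of-squares criterion of Seghouane and Shokouhi over a data-driven set of orders. The estimator is strongly consistent if the penalty factor is $o(n/(p+q))$ and an explicit separation function of the population correlations is positive somewhere, with a fixed margin. The condition is sharp when $p$ and $q$ are proportional to $n$ and the nonzero correlations have a limiting distribution and stay away from 0 and 1. In that regime, if the function stays below a negative constant, no estimator based on the sample canonical correlations can consistently distinguish rank $r$ from rank $r-1$. For such estimators we obtain the exact squared correlation needed for consistency uniformly over the rank. It exceeds the known finite-rank threshold by a factor of at most 3, and this constant is optimal.

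**INDEX TERMS** Canonical correlation analysis, model selection, strong consistency, phase transition, random matrices.

## I. INTRODUCTION

Canonical correlation analysis (CCA) describes the linear dependence between two random vectors through pairs of canonical coordinates [1]. The number $r$ of correlated pairs is usually estimated with a criterion such as AIC, BIC or $C_p$ [2], [3]. Seghouane and Shokouhi [4] introduced a criterion whose goodness-of-fit term is the sum of squares of the smallest sample canonical correlations. Their main result is its strong consistency when the dimensions and the population are fixed.

Other work lets the dimensions grow but keeps the rank bounded. Fujikoshi [5] studied AIC, BIC and $C_p$ with one dimension fixed. Bao, Hu, Pan and Zhou [6] allowed both dimensions to be proportional to the sample size. They found a threshold $\rho_c$ and consistently counted the squared correlations above it. Ma and Yang [7] extended the phase transition to non-Gaussian data. Johnstone and Onatski [8] showed that a single squared correlation below $\rho_c$ cannot be detected consistently from the sample canonical correlations. At proportional rank the limiting spectral distribution has been studied [9], but we know of no sharp condition for recovering $r$.

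This study gives such a condition, together with an estimator that attains it. The estimator needs no knowledge of the signal strengths and no bound on the rank. The finite-rank threshold is no longer sufficient, because many correlations together can close the gap between signal and noise. Our main result shows that exact recovery is then impossible, even for procedures that do not look for a gap.

The impossibility result covers functions of the sample canonical correlations, which include all the procedures above. We make no claim about other estimators. In their rank-one model, Du, Hu and Lepsveridze [10] reach a threshold below $\rho_c$ by using the full data.

Several ideas are borrowed. Selecting an order from eigenvalue gaps follows Onatski [11]. Locating gaps through the derivative of an inverse spectral map follows Bai and Silverstein [12]. We use the bounds of Bandeira, Boedihardjo and van Handel [13] and a Fock-space factorization in the style of Lehner [14]. The lower bound adapts the coupling method developed for Dyson Brownian motion [15] to the random compressions studied in [16]. It ends with a Gaussian change of variables of the kind treated in [17].

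Section II gives the background. Section III presents the method and the results, Section IV works out an example, and Section V concludes. Proofs are in the appendices.

## II. BACKGROUND

### A. CCA AND CANONICAL COORDINATES

Let $X$ ($p\times n$) and $Y$ ($q\times n$) contain $n$ independent observations of a real zero-mean Gaussian vector $(x,y)$ with covariance $\Sigma\succ0$. Throughout, for a fixed $\delta>0$,
$$p\ge q,\qquad p+q\le(1-\delta)n,\qquad \gamma_1=p/n,\quad\gamma_2=q/n .$$
The dimensions and $\Sigma$ may depend on $n$. The canonical correlations $k_1\ge\dots\ge k_q$ are the singular values of $\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. Exactly $r$ of them are nonzero, and we set $k_0=1$. Their sample versions $\hat k_i$ are the cosines of the principal angles between the row spaces of $X$ and $Y$.

An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$, uniformly in the parameters considered. The letters $c,C$ denote positive constants.

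### B. ESTIMATION OF DIMENSIONALITY FOR CCA

The criterion of [4] is
$$IC(m)=n\sum_{i=m+1}^q\hat k_i^2-c_n(p-m)(q-m).\tag{1}$$
Proposition 4 of [4] states that, for fixed $p,q,\Sigma$, its minimizer is strongly consistent if $c_n/n\to0$ and $c_n/\log\log n\to\infty$. For proportional dimensions and fixed rank, the threshold of [6] is
$$\rho_c=\sqrt{\frac{\gamma_1\gamma_2}{(1-\gamma_1)(1-\gamma_2)}}.$$

## III. PROPOSED METHOD

Let $J=\lceil\log n\rceil$, $N(t)=\#\{i:\hat k_i>t\}$ and
$$\hat b(t)=\frac{t(1-\gamma_1-\gamma_2)}{1-t^2}-\frac{\gamma_1-\gamma_2}{t}+\frac tn\sum_{i=1}^q\frac1{\hat k_i^2-t^2}.$$
Call $t\in\{1/J,\dots,(J-1)/J\}$ a *cut* if $\min_i|\hat k_i-t|\ge1/J$ and $\hat b(t)>0$. The proposed estimator is
$$\hat r=\arg\min_{m\in\mathcal M}IC(m),\qquad\mathcal M=\{0\}\cup\{N(t):t\text{ is a cut}\}.\tag{2}$$
Restricting the search prevents overestimation, whatever the signal strengths.

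*Proposition 1: W.o.p., uniformly in $p,q,\Sigma$, every $m\in\mathcal M$ satisfies $m\le r$.*

The proof is in Appendix B. To describe when $r\in\mathcal M$, let $\mu$ be a measure on $(0,1]$ with mass $|\mu|\le\gamma_2$. For $w\in[0,1)$ to the left of its support, define
$$u(w)=\frac w{1-w}-\int\frac{s}{s-w}\,d\mu(s),\qquad \Delta_\mu(w)=wu'(w)-g(u(w)),$$
where $g(u)=0$ for $u\le-\gamma_2$ and otherwise
$$\frac1{g(u)}=\frac1{u+\gamma_1}+\frac1{u+\gamma_2}-\frac2{1+u}.$$
Write $\Delta$ for $\Delta_\mu$ with $\mu=\mu_n=n^{-1}\sum_{i\le r}\delta_{k_i^2}$. We call $\Sigma$ *$\varepsilon$-separated* if
$$\Delta(w)\ge\varepsilon\quad\text{for some }0<w\le k_r^2-\varepsilon .$$

*Proposition 2: Fix $\varepsilon>0$. If $\Sigma$ is $\varepsilon$-separated and $r\ge1$, then w.o.p. $r\in\mathcal M$ and $\hat k_r\ge c(\delta,\varepsilon)>0$.*

The proof is in Appendix C. The consistency theorem follows at once.

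*Proposition 3: Fix $\varepsilon>0$ and let $c_n(p+q)/n\to0$. Then $\hat r=r$ w.o.p., uniformly over all ranks and all $\varepsilon$-separated $\Sigma$. In particular, along any such sequence of models, $\hat r=r$ for all large $n$ almost surely.*

Indeed, w.o.p. $r$ is the largest element of $\mathcal M$, and $IC(i-1)-IC(i)=n\hat k_i^2-c_n(p+q-2i+1)>0$ for $i\le r$. The Borel–Cantelli lemma gives the last statement.

If $p+q=o(n)$ and $k_r$ stays away from zero, then $\Delta(w)\to w/\{2(1-w)^2\}$ for small fixed $w>0$, so separation is automatic. This includes the setting of [4], where (2) needs no lower bound on $c_n$.

For the remaining results, $\gamma_1\ge\gamma_2>0$ denote the limits of $p/n$ and $q/n$, with $\gamma_1+\gamma_2<1$.

*Proposition 4: Suppose that $r\ge1$, $\mu_n\to\mu$ weakly, $k_r^2\to\rho\in(0,1)$ and $\limsup k_1<1$. Put $\Delta^*=\sup_{0\le w<\rho}\Delta_\mu(w)$.*

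*(a) If $\Delta^*>0$ and $c_n\to0$, then $\hat r=r$ w.o.p.*

*(b) If $\Delta^*<0$, let $\Sigma^-$ be obtained from $\Sigma$ by replacing $k_r$ with zero. Every estimator $\tilde r$ that is a function of $\hat k_1,\dots,\hat k_q$ satisfies*
$$\liminf_n\big[P_\Sigma(\tilde r\ne r)+P_{\Sigma^-}(\tilde r\ne r-1)\big]>0 .$$

Part (a) follows from Proposition 3, and part (b) is proved in Appendix D. The limit $\mu$ may have atoms, several components or zero mass.

Finally, we consider guarantees that are uniform over the population. For $0<\alpha\le\gamma_2$, let $\mathcal C(\alpha,\rho)$ be the class of all $\Sigma$ with $r\le\alpha n$ and $k_r^2\ge\rho$. Write $\Delta_{\beta,\rho}$ for $\Delta_\mu$ with $\mu=\beta\delta_\rho$, and define
$$\rho^*=\sup\{\rho\in(0,1):\ \Delta_{\beta,\rho}<0\text{ on }[0,\rho)\text{ for some }\beta\in(0,\alpha)\}.$$

*Corollary 1: If $\rho^*<\rho<1$ and $c_n\to0$, then $\hat r=r$ w.o.p., uniformly on $\mathcal C(\alpha,\rho)$. If $\rho<\rho^*$, every function of the sample canonical correlations has worst-case error probability on $\mathcal C(\alpha,\rho)$ bounded away from zero. Moreover,*
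$$\rho_c<\rho^*\le3\rho_c .$$

The proof is in Appendix E.

## IV. A WORKED EXAMPLE

Take $\gamma_1=\gamma_2=\alpha=\gamma$, so that $\rho_c=\gamma/(1-\gamma)$. Put $\rho=\tau\gamma$, $\beta=\sigma\gamma$ and $w=\rho v$, and let $\gamma\to0$. Locally uniformly in $v\in[0,1)$,
$$\frac u\gamma\to\tau v-\frac\sigma{1-v},\qquad\lim\frac{2\Delta_{\beta,\rho}}\gamma\le\tau v-1-\frac{\sigma(3v-1)}{(1-v)^2}.\tag{3}$$
Near $v=1$ we have $\Delta_{\beta,\rho}\le wu'<0$, uniformly for small $\gamma$. For $\sigma=4/9$, the last expression in (3) equals
$$(\tau-3)v-\frac{(3v-1)^2(5-3v)}{9(1-v)^2},$$
which is negative on $[0,1)$ when $\tau<3$. Hence $\rho^*/\rho_c\to3$, and the constant in Corollary 1 is optimal.

The same example shows why the unrestricted criterion must be modified.

*Proposition 5: Fix $3<\tau<4$. For all sufficiently small $\gamma$, with $p=q$ and $p/n\to\gamma$, the estimator (2) with $c_n\to0$ is uniformly consistent on $\mathcal C(\gamma,\tau\gamma)$. In contrast, let $\phi_n$ be strictly increasing, and let $\phi_n$ and $\mathrm{pen}_n$ be deterministic. The minimizer over $0\le m\le q$ of*
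$$\sum_{i>m}\phi_n(\hat k_i)+\mathrm{pen}_n(m)$$
*has worst-case error probability on this class tending to one.*

The proof is in Appendix F. The negative statement covers (1) with any deterministic $c_n$, as well as AIC, BIC, $C_p$ and the threshold rule of [6].

## V. CONCLUSION

A restricted form of the sum-of-squares criterion is strongly consistent at arbitrary rank under an explicit separation condition. Under the assumptions of Proposition 4, this condition cannot be weakened for estimators based on the sample canonical correlations, except possibly when $\Delta^*=0$. That boundary case and estimators using the full data remain open. The results are asymptotic, and the grid in (2) has not been tuned for small samples.

## APPENDIX A
## LINEARIZATION AND AUXILIARY LEMMAS

By invariance, take $\Sigma_{xx}=I_p$, $\Sigma_{yy}=I_q$ and $\Sigma_{xy}=K$, the rectangular diagonal matrix of the $k_i$. We write $n_\pm$ for the numbers of positive and negative eigenvalues. "Polylogarithmic" means bounded by a fixed power of $\log n$. We freely use Gaussian concentration and the standard bounds on extreme singular values of Gaussian matrices.

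**Two scalar facts.** First,
$$(1-w)^2u'(w)=1-\int\frac{s(1-w)^2}{(s-w)^2}\,d\mu(s)\quad\text{is nonincreasing in }w.\tag{4}$$
Second, let $z_i=(1-\gamma_i)/(u+\gamma_i)$, so that $1/g=(z_1+z_2)/(1+u)$. For $u>-\gamma_2$, the Cauchy–Schwarz inequality gives
$$g'\ge\frac{g^2}{1+u}\sum_i\frac{z_i^2}{1-\gamma_i}\ge\frac{1+u}{2-\gamma_1-\gamma_2}\ge\frac12.\tag{5}$$
We also use the map
$$\psi(w)=\frac{(u+\gamma_1)(u+\gamma_2)}{w(1+u)^2},$$
which satisfies $w\psi'/\psi=\Delta_\mu/g$ when $u>-\gamma_2$.

**Linearization.** Put $B=n^{-1/2}\mathrm{diag}(X,Y)$ and
$$W=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\quad\Theta_t=\begin{pmatrix}t&1\\1&t\end{pmatrix},\quad A_t=-\mathrm{diag}(0,\Theta_t\otimes I_n),\quad L_t=A_t+W .$$
Let $S$ be the sample covariance matrix, normalized by $n$. For $0<t<1$, the Schur complement of the lower block of $L_t$ is
$$\frac1{1-t^2}\begin{pmatrix}-tS_{xx}&S_{xy}\\S_{yx}&-tS_{yy}\end{pmatrix}.\tag{6}$$
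Thus $L_t$ is congruent to the diagonal matrix with entries
$$\pm\hat k_i-t,\qquad -t\ \ (p-q\text{ times}),\qquad\pm1\ \ (n\text{ times each}),\tag{7}$$
and $n_+(L_t)=n+N(t)$. W.o.p. the congruence and its inverse have norm at most $C(1-t)^{-2}$. By Ostrowski's theorem, the ordered eigenvalues of $L_t$ then agree with the ordered entries (7) up to factors between $c(1-t)^4$ and $C(1-t)^{-4}$.

If the diagonal of $\Theta_t$ is replaced by $(t_1,t_2)$, then $|\det L|$ is proportional to $(1-t_1t_2)^{n-p-q}\,t_2^{p-q}\prod_i|t_1t_2-\hat k_i^2|$. Differentiating in $t_2$ shows that $\hat b(t)$ is the normalized trace of the last $n\times n$ diagonal block of $L_t^{-1}$.

Let $\mathcal S(R)=E[WRW]$. For symmetric $R_1$ and a symmetric $2\times2$ matrix $Q$,
$$\mathcal S(\mathrm{diag}(R_1,Q\otimes I_n))=\mathrm{diag}(\Sigma\circ Q,\ \Gamma(R_1)\otimes I_n),$$
where
$$\Sigma\circ Q=\begin{pmatrix}Q_{11}I_p&Q_{12}K\\Q_{12}K^\top&Q_{22}I_q\end{pmatrix},\qquad\Gamma(R_1)=\frac1n\begin{pmatrix}\mathrm{tr}R_{xx}&\mathrm{tr}K^\top R_{xy}\\\mathrm{tr}K^\top R_{xy}&\mathrm{tr}R_{yy}\end{pmatrix}.$$

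**Cited results.** Write $W=\sum_i\xi_iW_i$ with independent standard Gaussians $\xi_i$. Put $\ell=\sum_iW_i\otimes l_i$, where the $l_i$ are the creation operators on the full Fock space. Then $W_{\rm free}=\ell+\ell^*$ is the free model of $W$, and $\ell^*R\ell=\mathcal S(R)$.

For deterministic symmetric $A$, let $G$ be the vacuum expectation of $(A+W_{\rm free}-i\eta)^{-1}$. It solves $G^{-1}=A-i\eta-\mathcal S(G)$ [18]. Let $\sigma^2=\|EW^2\|$ and $v^2=\|\mathrm{Cov}(W)\|$, and let $d$ be the order of $W$. Theorems 2.1 and 2.8 of [13] give the following.

- With probability at least $1-e^{-s^2}$, every eigenvalue of $A+W$ is within $C\{(v\sigma)^{1/2}(\log d)^{3/4}+vs\}$ of the spectrum of $A+W_{\rm free}$.
- $\|E(A+W-i\eta)^{-1}-G\|\le v^2\sigma^2\eta^{-5}$.

Here $\sigma\le C$ and $v^2\le C/n$, so the first distance is at most $n^{-1/5}$ w.o.p. For deterministic $\|P\|\le1$ and $\eta\ge n^{-1/10}$, the second bound and Gaussian concentration give, w.o.p.,
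$$n^{-1}\big|\mathrm{tr}\,P\{(A+W-i\eta)^{-1}-G\}\big|\le n^{-1/4}.\tag{8}$$

*Lemma 1: Let $\kappa\ge2$ be polylogarithmic. Let $M,R$ be deterministic real symmetric matrices, and put $\Phi(\cdot)=M\mathcal S(\cdot)M$. Suppose that*
$$\|M\|,\|M^{-1}\|\le\kappa,\qquad0\preceq R\preceq\kappa I,\qquad R-\Phi(R)\succeq I/\kappa .$$
*Then $\Phi^j\to0$. W.o.p., $\tilde L=M^{-1}+\mathcal S(M)+W$ has the inertia of $M$ and $\|\tilde L^{-1}\|\le5\kappa^9$. For any given $\|P\|\le1$, w.o.p. $n^{-1}|\mathrm{tr}P(\tilde L^{-1}-M)|\le n^{-1/11}$.*

*Proof:* The map $\Phi$ preserves order, $\Phi(R)\preceq(1-\kappa^{-2})R$, and $R\succeq I/\kappa$. Hence
$$\|(\ell M)^j\|^2=\|\Phi^j(I)\|\le\kappa^2(1-\kappa^{-2})^j.$$
A Neumann series gives $\|(M^{-1}+s\ell)^{-1}\|\le2\kappa^4$ for $0\le s\le1$. The factorization
$$M^{-1}+s^2\mathcal S(M)+sW_{\rm free}=(M^{-1}+s\ell^*)M(M^{-1}+s\ell)$$
shows that the left side has an inverse of norm at most $4\kappa^9$.

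Apply the spectral inclusion on a grid of mesh $1/n$ in $s$. W.o.p., $M^{-1}+s^2\mathcal S(M)+sW$ has an inverse of norm at most $5\kappa^9$ for all $s\in[0,1]$. Its inertia is therefore constant in $s$. Since $\ell^*$ annihilates the vacuum, the free inverse at $s=1$ has vacuum expectation $M$. Now use (8) with $\eta=n^{-1/10}$. ∎

For real $Q=\begin{pmatrix}a&-e\\-e&b\end{pmatrix}$, put $w=ab/e^2$ and $M(Q)=\mathrm{diag}(-(\Sigma\circ Q)^{-1},Q\otimes I_n)$. Inverting the $2\times2$ blocks gives
$$M^{-1}+\mathcal S(M)=-\mathrm{diag}(0,\Theta(Q)\otimes I_n),$$
$$\Theta(Q)=\Gamma((\Sigma\circ Q)^{-1})-Q^{-1}=\begin{pmatrix}(u+\gamma_1)/a&(1+u)/e\\(1+u)/e&(u+\gamma_2)/b\end{pmatrix},\tag{9}$$
where $u=u(w)$ is regarded as a rational function. If $a,b>0$, then $n_-(\Sigma\circ Q)=\#\{i:k_i^2>w\}$. If $a<0$ or $b<0$, then $n_-(\Sigma\circ Q)\ge q$.

*Lemma 2: Suppose that $a,b>0$, that $0<w<k_r^2$, and that $\Theta=\Theta(Q)$ has positive entries and negative determinant. Put*
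$$Z=\begin{pmatrix}1/\Theta_{11}&-1/\Theta_{12}\\-1/\Theta_{12}&1/\Theta_{22}\end{pmatrix}\succ0,\qquad Z'=\begin{pmatrix}1/a&1/e\\1/e&1/b\end{pmatrix}\succ0 .$$
*Then $R^\circ=\mathrm{diag}\big((\Sigma\circ Q)^{-1}(\Sigma\circ Z)(\Sigma\circ Q)^{-1},\,Z\otimes I_n\big)\succeq0$ satisfies*
$$R^\circ-\Phi(R^\circ)=\frac{\Delta(w)}{g(u)}\,\mathrm{diag}(0,QZ'Q\otimes I_n).$$
*In particular, $\Phi^j\to0$ implies $\Delta(w)>0$.*

*Proof:* Differentiate in the direction $Z$. The derivative of $M(Q)$ is $R^\circ$. The logarithmic derivatives of $a,b,e$ are $1/(u+\gamma_1)$, $1/(u+\gamma_2)$ and $1/(1+u)$. So the derivative of $u$ is $wu'/g$, and by (9) that of $\Theta$ is $(\Delta/g)Z'$. Differentiating the identity for $M^{-1}+\mathcal S(M)$ gives the formula. If $\Delta\le0$, then $\Phi^j(R^\circ)\succeq R^\circ\ne0$ for all $j$. ∎

Call $t$ *$\kappa$-regular* if $\|\mathrm{Im}\,G\|\le\kappa\eta$ for $A=A_t$ and $\eta=\kappa^{-60}$. This is a deterministic property.

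*Lemma 3: Let $\kappa$ be polylogarithmic and larger than a constant, and let $t$ be $\kappa$-regular. There is a deterministic $Q$ such that $M(Q)$ satisfies the hypotheses of Lemma 1 with $\kappa^2$ in place of $\kappa$, and $\|\Theta(Q)-\Theta_t\|\le\kappa^{-57}$. W.o.p., $\|L_t^{-1}\|\le6\kappa^{18}$ and $N(t)=n_-(\Sigma\circ Q)$. Also w.o.p., the normalized traces of the four lower right $n\times n$ blocks of $L_t^{-1}$ are within $\kappa^{-19}$ of the entries of $Q$.*

*Proof:* For large $\eta$, fixed-point iteration shows that $G=\mathrm{diag}(G_1,Q_{\mathbb C}\otimes I_n)$ with complex symmetric blocks. By analyticity this holds for all $\eta$, and $G_1=-(i\eta+\Sigma\circ Q_{\mathbb C})^{-1}$. The matrix $R=\mathrm{Im}\,G/\eta$ satisfies
$$R=GG^*+G\mathcal S(R)G^*.\tag{10}$$
Hence $\|G\|\le\kappa^{1/2}$, $\|G^{-1}\|\le C\kappa^{1/2}$ and $GG^*\succeq cI/\kappa$.

Take $Q=\mathrm{Re}\,Q_{\mathbb C}$ and $M=M(Q)$. Then $\|M-G\|$ and $\|M^{-1}-G^{-1}\|$ are at most $C\kappa^2\eta$. It follows that $R-\Phi(R)\succeq\kappa^{-2}I$ and $\|M^{-1}+\mathcal S(M)-A_t\|\le\kappa^{-57}$. Lemma 1 and the resolvent identity give the norm and trace bounds, and also
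$$n+N(t)=n_-(\Sigma\circ Q)+n\cdot n_+(Q).$$
Since $p+q<n$, this forces $n_+(Q)=1$. ∎

*Lemma 4: Let $1/\zeta\ge\log n$ be polylogarithmic, and put $\kappa=\zeta^{-13}$. For each $t\in[\zeta,1-\zeta]$, either $t$ is $\kappa$-regular or w.o.p. $\min_i|\hat k_i-t|<\zeta$. In the first case, $\Theta(Q)$ has positive entries and negative determinant, and $e\neq0$. If also $r<q$, then $|a|,|b|\ge\kappa^{-2}$.*

*Proof:* By (7), outside an event of negligible probability, $\min_i|\hat k_i-t|\ge\zeta$ implies $\sigma_{\min}(L_t)\ge\zeta^6$. This singular value is w.o.p. within $n^{-1/3}$ of its median.

If the median is below $\zeta^6/2$, the second alternative holds. Otherwise $\sigma_{\min}(L_t)\ge\zeta^6/4$ w.o.p. Then $\|E\,\mathrm{Im}(L_t-i\eta)^{-1}\|\le17\zeta^{-12}\eta$, and the cited resolvent bound shows that $t$ is regular.

The claims about $\Theta(Q)$ follow from its closeness to $\Theta_t$; note that $e=0$ would make it diagonal. If $r<q$, then $a$ and $b$ are eigenvalues of $\Sigma\circ Q$, whose inverse has norm at most $\kappa^2$. ∎

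## APPENDIX B
## PROOF OF PROPOSITION 1: NO OVERESTIMATION

*Proof:* We may assume $r<q$. By Lemma 4 with $\zeta=1/J$, w.o.p. every cut $t$ is regular and Lemma 3 applies to it. Since $\hat b(t)>0$, $|\hat b(t)-b|\le\kappa^{-19}$ and $|b|\ge\kappa^{-2}$, we have $b>0$. By (9), $a\Theta_{11}-b\Theta_{22}=\gamma_1-\gamma_2\ge0$, so $a>0$. Therefore $w>0$ and $N(t)=\#\{i:k_i^2>w\}\le r$. ∎

## APPENDIX C
## PROOF OF PROPOSITION 2: EXISTENCE OF A CUT

*Proof:* Let $w$ be as in the definition of separation. Then $\varepsilon\le wu'\le w/\varepsilon^2$, so $w\ge\varepsilon^3$. Since $u(0)=-r/n\ge-\gamma_2$, (4) gives
$$u+\gamma_2\ge w(1-w)^2u'\ge\varepsilon^3 .$$
Also $1+u\le1/\varepsilon$.

Put $P_i=(u+\gamma_i)/(1+u)$, so that $c\le P_i\le1-c$ and $g=(1+u)/(P_1^{-1}+P_2^{-1}-2)$. Termwise comparison gives $u'\le(1+u)/(1-w)$. Thus $wu'>g$ implies $w(P_1+P_2-P_1P_2)>P_1P_2$. Consequently $t=\sqrt{\psi(w)}$ satisfies
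$$c\le t^2=P_1P_2/w<1-(1-P_1)(1-P_2)\le1-c .$$

Take $a=(u+\gamma_1)/t$, $b=(u+\gamma_2)/t$ and $e=1+u$. Then $ab/e^2=w$ and $\Theta(Q)=\Theta_t$. Both $M(Q)$ and its inverse are bounded, because $w$ stays away from $0$, $1$ and every $k_i^2$.

By Lemma 2, $R^\circ-\Phi(R^\circ)\succeq\mathrm{diag}(0,cI)$. The matrix $\Phi(\mathrm{diag}(I,0))$ is bounded and vanishes outside the lower block. So $R=R^\circ+c'\,\mathrm{diag}(I,0)$, with $c'$ small, satisfies the hypotheses of Lemma 1 with constant $\kappa$.

W.o.p., therefore, $N(t)=r$, $\|L_t^{-1}\|\le C$ and $\hat b(t)=b+o(1)$. By (7), every $\hat k_i$ is at distance at least $c$ from $t$. The nearest grid point is then a cut with count $r$, and $\hat k_r>t\ge c$. ∎

## APPENDIX D
## PROOF OF PROPOSITION 4(b): NECESSITY OF SEPARATION

*Proof:* We set aside a small fraction of the noise coordinates of $x$ and couple the two hypotheses. Restoring half of these coordinates brings the two spectra within Euclidean distance $Cn^{-1/2}$. Restoring the other half hides the remaining difference.

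**Step 1: Reduction.** Two subspaces of $\mathbb R^n$ are determined up to rotation by their dimensions and principal angles. Hence appending independent Gaussian coordinates or canonical pairs, with the same law under both hypotheses, acts on the $\hat k_i$ as a Markov kernel that does not depend on the hypothesis. It therefore suffices to prove the bound after deleting such coordinates.

Fix a small dyadic $\varepsilon_0$. Suppose a dyadic interval of length $\varepsilon\le\varepsilon_0$ contains at least one, but fewer than $n\varepsilon^{3/2}$, of the remaining $k_i$ with $i<r$. Delete those pairs, and repeat as long as possible. Each interval is used at most once, so at most $4n\sqrt{\varepsilon_0}$ pairs are deleted. Afterwards,
$$\text{each remaining }k_i,\ i<r,\text{ has at least }cn\varepsilon^{3/2}\text{ such values within }\varepsilon,\quad0<\varepsilon\le1.\tag{11}$$

Since $\Delta_\mu(0)<0$, we have $|\mu|<\gamma_2$, so there are at least $cn$ noise coordinates in each view. Put $h=\lfloor\varepsilon_0n\rfloor$. Delete $3h$ noise coordinates from $y$, and set aside $2h$ from $x$. Now let $p,q$ denote the reduced dimensions, so that $p-q\ge h$. Let $\Sigma^0$ and $\Sigma^1$ be the reduced populations without and with the correlation $k_r$.

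For small $\varepsilon_0$ and large $n$, we claim that the function $\Delta^0$ of $\Sigma^0$ satisfies
$$\Delta^0<0\quad\text{on }(0,k_r^2).\tag{12}$$
Choose $w_1<\rho$ such that, for the limit $\mu$,
$$\rho(1-w_1)^2u'(w_1)/(1-\rho)^2<g(u(w_1)).$$
If $u'$ takes a negative value, any such point will do. Otherwise $u$ and $u'$ have finite limits at $\rho$ by (4), and we use $\Delta_\mu(\rho-)<0$.

On $[0,w_1]$, the functions of $\Sigma^0$ are uniformly close to those of $\mu$, which gives (12) there. Suppose that $\Delta^0(w)\ge0$ for some $w\in(w_1,k_r^2)$. For $\Sigma^0$ we then have $u'(w)\ge0$, and (4) and (5) give
$$\Delta^0(w)\le k_r^2(1-w_1)^2u'(w_1)/(1-k_r^2)^2-g(u(w_1))<0,$$
a contradiction. From now on, constants may depend on $\varepsilon_0$.

**Step 2: Coupling.** Put $\nu=1/480$ and $\eta_n=(\log n)^{-10/\nu}$. Couple the two samples so that they differ in only one row of $X$. Let $\lambda(0)$ and $\lambda(1)$ be the two increasing vectors with entries $1-\hat k_j^2$. Both spectra arise from a common matrix by subtracting a positive rank-one matrix of norm at most one. Hence the counts $N^0(t)$ and $N^1(t)$ differ by at most one, and
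$$\|\lambda(1)-\lambda(0)\|_1\le2 .$$
We claim that, w.o.p.,
$$\|\lambda(1)-\lambda(0)\|_\infty\le\eta_n.\tag{13}$$

If not, there is a point $t\in n^{-1}\mathbb Z$ at distance at least $\zeta=\eta_n/20$ from both sets of sample correlations, with $N^0(t)\ne N^1(t)$. By Lemma 4 we may assume that $t$ is regular for both populations. Let $Q^0,Q^1$ be given by Lemma 3. The two linearizations differ by a matrix of rank at most two, so the trace estimates give $\|Q^0-Q^1\|\le C\kappa^{-19}$.

Thus $\Sigma^1\circ Q^0$ has the inertia of $\Sigma^1\circ Q^1$, which differs from that of $\Sigma^0\circ Q^0$. The matrices $\Sigma^1\circ Q^0$ and $\Sigma^0\circ Q^0$ differ in a single $2\times2$ block. The entries of $Q^0$ must therefore satisfy $0<ab<e^2k_r^2$. If $a,b<0$, then $N^0(t)>p$, which is impossible. So $a,b>0$ and $0<w<k_r^2$. Lemma 2 gives $\Delta^0(w)>0$, contradicting (12).

**Step 3: Regularity of the sample spectrum.** Under $\Sigma^0$, with any number $l\le h$ of noise coordinates restored to $x$, the following hold w.o.p.:

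- (G1) $c\le\lambda_j\le1-c$ for all $j$.
- (G2) Each interval $I$ with $|I|\ge\eta_n$ contains at most $Cn|I|^{1/2}$ of the $\lambda_j$.
- (G3) For all $j$ and $\eta\in[\eta_n,1]$, $\ n^{-1}\sum_i\{(\lambda_i-\lambda_j)^2+\eta^2\}^{-1}\ge c\eta^{-\nu}$.

In proving them we write $p$ for $p+l$.

For (G1), the joint sample covariance has its spectrum in $[c,C]$ w.o.p., so $\hat k_1\le1-c$. Given $Y$ and a unit vector $f$, the vector $S_{xy}f\in\mathbb R^p$ is Gaussian, with covariance at least $cI/n$ when $S_{yy}\succeq cI$. Its norm is below $2\varepsilon$ with probability at most $(C\varepsilon)^p$. A net of $(C/\varepsilon)^q$ vectors and the bound $p-q\ge h$ give $\sigma_{\min}(S_{xy})\ge c$ w.o.p. Hence $\hat k_q\ge c$.

For (G2), let $\Pi$ project onto the row space of $X$. The numbers $f_j=\lambda_j/(1-\lambda_j)$ are the eigenvalues of $(Y\Pi Y^\top)^{-1}Y(I-\Pi)Y^\top$. Given $X$ and $Y\Pi$, they are the nonzero eigenvalues of $Z^\top HZ$, where $H\succ0$ is fixed and $Z$ is a standard $q\times(n-p)$ Gaussian matrix.

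Let $\phi$ be smooth and nondecreasing with $0\le\phi\le1$, and write $\phi[\cdot,\cdot]$ for its divided difference. With sums over all eigenvalues of $Z^\top HZ$, Gaussian integration by parts gives
$$n^2\ge E\,\mathrm{tr}\,Z^\top Z\,\phi(Z^\top HZ)=E\Big[q\sum_i\phi(f_i)+\sum_if_i\phi'(f_i)+\sum_{i,j}f_i\,\phi[f_i,f_j]\Big].$$
All terms are nonnegative. Take $\phi$ with slope $1/(2|I|)$ on an interval $I\subset[c,C]$. The number of $f_j$ in $I$ then has second moment at most $Cn^2|I|$.

Replacing one observation changes (6) by a matrix of rank at most four, and so changes this count by at most eight. McDiarmid's inequality and a union bound over a grid of intervals give (G2).

For (G3), put $T=1+(n\eta)^{-1}\mathrm{tr\,Im}\,G$ and $\Lambda=\max(1,\|G_1\|)$. By (10), $\|Q_{\mathbb C}\|^2\le T$ and $\|G_1\|_F^2\le nT$. The matrix $G_1$ is a direct sum of $2\times2$ blocks, one for each nonzero $k_i$, and of two scalars that are each repeated at least $cn$ times. The inverse of a $2\times2$ block is $\sqrt T$-Lipschitz in $k_i$.

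If $\Lambda>1$, then by (11) at least $cn(\Lambda\sqrt T)^{-3/2}$ blocks have norm at least $\Lambda/2$. Comparing with $\|G_1\|_F^2\le nT$ gives $\Lambda\le CT^{7/2}$. Equation (10) now yields $\|\mathrm{Im}\,G\|\le CT^8\eta$.

So if $t$ is not $\kappa$-regular, then $T\ge c\kappa^{1/8}=c\eta^{-\nu}$ at $\eta=\kappa^{-60}$. For such $t\in[c,1-c]$, (7) and (8) give, w.o.p.,
$$n^{-1}\sum_i\{(\hat k_i-t)^2+\eta^2\}^{-1}\ge c\eta^{-\nu}-C .$$
By Lemma 3, w.o.p. no $\kappa$-regular point of $n^{-1}\mathbb Z$ is within $1/n$ of any $\hat k_j$. A union bound over this grid and over dyadic $\kappa$ proves (G3) for $\eta$ below a constant. For larger $\eta$ it is trivial.

**Step 4: Restoring the first $h$ coordinates.** The $\lambda_j$ are the nonzero eigenvalues of the projection onto the row space of $Y$, compressed to the orthogonal complement of the row space of $X$. Let $n'\asymp n$ be the dimension of this complement. Adding a noise coordinate to $x$ compresses further to a uniformly random hyperplane. With $\lambda_0=0$, the new values $\lambda'_i$ are therefore the roots of
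$$\sum_{j=0}^q\frac{\omega_j}{z-\lambda_j}=0,\qquad\omega\sim\mathrm{Dirichlet}\big(\tfrac{n'-q}2,\tfrac12,\dots,\tfrac12\big),$$
where $\omega$ is independent of the past. Equivalently, they are the eigenvalues of $\mathrm{diag}(\lambda_0,\dots,\lambda_q)$ compressed to $v^\perp$, where $v_j=\sqrt{\omega_j}$. Let $e_1,\dots,e_q$ be the corresponding orthonormal eigenvectors.

Start this recursion from $\lambda(\theta)=(1-\theta)\lambda(0)+\theta\lambda(1)$, using the same weights for all $\theta\in[0,1]$. The eigenvalues are almost surely simple, so they are smooth in $\theta$. Let $d=\partial_\theta\lambda$, $d_0=0$ and $D=\mathrm{diag}(d_j)$. One step maps $d$ to
$$d_i'=e_i^\top De_i=\sum_je_i(j)^2d_j .$$
This map is doubly substochastic, so it contracts the $\ell^1$, $\ell^2$ and $\ell^\infty$ norms. In particular $\|d\|_1\le2$ at every step. By (13), properties (G1)–(G3) for $\theta=0$ imply them for all $\theta$, with other constants.

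We now bound the decrease of $\|d\|_2^2$ in one step. For $z=x+i\eta$, put
$$G_j=\frac1{z-\lambda_j},\qquad F=\Big(\sum_j\omega_jG_j\Big)^{-1},\qquad H=\sum_j\omega_j|G_j|^2 .$$
The matrix $\mathcal R=\sum_ie_ie_i^\top/(z-\lambda_i')$ has entries $\delta_{jk}G_j-Fv_jv_kG_jG_k$. It commutes with $D'=\sum_id_i'e_ie_i^\top$. Expanding in the basis $e_1,\dots,e_q,v$, and using $\int\eta|z-\lambda|^{-2}dx=\pi$, we get
$$\int\eta\,\|[D,\mathcal R]\|_F^2\,dx\le4\pi\|D-D'\|_F^2=4\pi(\|d\|_2^2-\|d'\|_2^2).\tag{14}$$
In the original basis,
$$\|[D,\mathcal R]\|_F^2=2|F|^2H\sum_j\omega_jd_j^2|G_j|^2-2|F|^2\Big(\sum_j\omega_jd_j|G_j|^2\Big)^2.\tag{15}$$

Restrict the integral to $x\in[-1,2]$, where $|F|\le1/(\eta H)\le5/\eta$. The second term of (15) contributes at most $C\eta^{-5}(\sum_j\omega_j|d_j|)^2$ in absolute value. Its conditional expectation is at most $C\eta^{-5}n^{-2}$.

For the first term, note that w.o.p. $|\sum_{j=1}^k\omega_j-k/n'|\le n^{-1/3}$ for all $k$. On this event, suppose that $|x-\lambda_j|\le\eta$ for some $j\ge1$, and put $\zeta=\eta^{2\nu/5}$. Summation by parts and (G3) give $H\ge c\eta^{-\nu}$. By (G1) and (G2), the total weight $\bar\omega$ of the $\lambda_k$ within $\zeta$ of $x$ is at most $C\zeta^{1/2}$. The Cauchy–Schwarz inequality gives $1/|F|\le(\bar\omega H)^{1/2}+1/\zeta$, so
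$$\frac1{|F|^2H}\le2\bar\omega+\frac2{\zeta^2H}\le C\eta^{\nu/5}.$$
Integrate the $j$th summand over $|x-\lambda_j|\le\eta$. Whenever (G1)–(G3) hold, (14) and (15) yield
$$E[\|d'\|_2^2\mid\text{past}]\le\Big(1-\frac{c\eta^{-\nu/5}}n\Big)\|d\|_2^2+\frac{C}{n^2\eta^5},\qquad\eta_n\le\eta\le1.\tag{16}$$

Let $\mathcal G_l$ be the event that (13) holds initially and that (G1)–(G3) hold for $\theta=0$ through step $l$. For fixed $\theta$, let $y_l=nE[\|d\|_2^2\,1_{\mathcal G_l}]$ at step $l$. This sequence is nonincreasing, and $y_0\le4n$. While $y_l$ exceeds a large constant $C_1$, take $\eta=\max(\eta_n,y_l^{-1/6})$ in (16). This gives
$$y_{l+1}\le y_l\Big(1-\frac cn\min\{\log^2n,\ y_l^{\nu/30}\}\Big).$$
Halving from a level $y$ thus takes at most $1+Cn(\log^{-2}n+y^{-\nu/30})$ steps. The sum over dyadic levels between $C_1$ and $4n$ is below $h$ if $C_1$ is large. Hence $y_h\le C$, uniformly in $\theta$.

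Integrate in $\theta$ and apply Markov's inequality. With probability at least $1/2$, the two spectra after $h$ steps satisfy (G1), (G2) and
$$\|\lambda(1)-\lambda(0)\|_2^2\le C/n.\tag{17}$$

**Step 5: Restoring the last $h$ coordinates.** Condition on two such spectra. Now let $d=\lambda(1)-\lambda(0)$, and let $A$ be the $n'\times n'$ diagonal matrix with entries $\lambda(0)+\theta d$ followed by zeros. Put $D=\partial_\theta A$. For $\theta\in\{0,1\}$, the final observation is the spectrum of $A$ compressed to $\ker V^\top$, where $V$ is a standard $n'\times h$ Gaussian matrix with rows $V_k$.

For $j\le q$, let $I_j=\{k\le q:|k-j|<h/4\}$. By (G1) and (G2), $|A_{jj}-A_{kk}|\ge c$ whenever $k\notin I_j$. Let $\xi_j\in\mathbb R^h$ be the vector of least norm with $\langle V_k,\xi_j\rangle=\delta_{jk}$ for $k\in I_j$. Let $\Xi$ have rows $d_j\xi_j/2$ for $j\le q$, and zero rows otherwise.

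The matrix $U=V\Xi^\top+\Xi V^\top$ has diagonal $D$. Its off-diagonal entries vanish when $j,k\le q$ and $|j-k|<h/4$, and also when $j,k>q$. For the other off-diagonal pairs put $\Omega_{jk}=U_{jk}/(A_{jj}-A_{kk})$, and set the remaining entries of $\Omega$ to zero. Then $\Omega$ is antisymmetric and
$$D+[A,\Omega]=U,$$
and $U$ compresses to zero on $\ker V^\top$.

Let $\Psi(\theta,V)\in[0,1]$ be a smooth function of the first $q$ power sums of the compressed matrix. Replacing $V$ by $e^{s\Omega}V$ has the same effect as replacing $A$ by $e^{-s\Omega}Ae^{s\Omega}$. Therefore
$$\partial_\theta\Psi+\langle\nabla_V\Psi,\Omega V\rangle=0.\tag{18}$$

Choose a $Cn^{-1/2}$-Lipschitz cutoff $\chi(V)\in[0,1]$ that equals one w.o.p. We may take it supported where $V$ and all its row submatrices $V_{I_j}$ have singular values in $[c\sqrt n,C\sqrt n]$.

On this support, $\|\xi_j\|\le Cn^{-1/2}$ and the derivative of $\xi_j$ has operator norm at most $C/n$. So $V\xi_j\in\mathbb R^{n'}$ has norm at most $C$, and its derivative has operator norm at most $Cn^{-1/2}$ and Hilbert–Schmidt norm at most $C$. Summing over $j$ gives $\|\Omega\|_F+\|\nabla\Omega\|_{HS}\le C\|d\|_2$. By (17), the vector field $\mathcal V=\chi\Omega V$ satisfies
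$$\|\mathcal V\|_F+\|\nabla\mathcal V\|_{HS}\le C\sqrt n\,\|d\|_2\le C_2 .$$

Put $\mathcal D=\langle V,\mathcal V\rangle-\mathrm{div}\,\mathcal V$. For $|s|=1/(2C_2)$, the map $V\mapsto V+s\mathcal V$ is a bi-Lipschitz bijection. We have $\log\det(I+Z)\ge\mathrm{tr}Z-\|Z\|_{HS}^2$ whenever $\|Z\|\le1/2$. Changing variables therefore gives
$$1=E\big[e^{-s\langle V,\mathcal V\rangle-s^2\|\mathcal V\|_F^2/2}\det(I+s\nabla\mathcal V)\big]\ge e^{-3/8}Ee^{-s\mathcal D}.$$
Using both signs of $s$, we get $Ee^{|s\mathcal D|}\le3$. Jensen's inequality then gives $E[\Psi|\mathcal D|]\le C\,E\Psi\,\log(4/E\Psi)$.

Let $y(\theta)=E[\chi\Psi]+P(\chi<1)$, so that $E\Psi\le y\le E\Psi+o(1)$. By (18) and integration by parts, $y'=-E[\Psi\mathcal D]$. Hence $|y'|\le Cy\log(4/y)$, and $\log\log(4/y)$ changes by at most $C$ on $[0,1]$.

Consequently $E\Psi(1,V)\ge1/2$ implies $E\Psi(0,V)\ge c$, with $c$ independent of $\Psi$. The power sums determine the spectrum, so by approximation the two conditional error probabilities of any test sum to at least a positive constant. The conditioning event has probability at least $1/2$, and Step 1 completes the proof. ∎

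## APPENDIX E
## PROOF OF COROLLARY 1: THE UNIFORM THRESHOLD

*Proof:* If $\rho<\rho^*$, choose $\rho'>\rho$ and $\beta\in(0,\alpha)$ with $\Delta_{\beta,\rho'}<0$ on $[0,\rho')$. This function tends to $-\infty$ at $\rho'$, so its supremum is negative. Apply Proposition 4(b) to $\lfloor\beta n\rfloor$ squared correlations equal to $\rho'$.

**Bounds on $\rho^*$.** For $\mu=0$ we have $\psi'=(1-\gamma_1)(1-\gamma_2)-\gamma_1\gamma_2/w^2$. So $\Delta_0(w)$ has the sign of $w-\rho_c$. Where $u>-\gamma_2$,
$$\partial_\beta\Delta_{\beta,\rho}(w)=\frac\rho{\rho-w}\Big(g'(u)-\frac w{\rho-w}\Big).$$
If $w>0$, $\beta\le\gamma_2$ and $\Delta_{\beta,\rho}(w)\ge0$, then (4) gives $u(w)>-\beta\ge-\gamma_2$. Together with (5), this shows that
$$0<w\le\rho/3,\ \ \Delta_{\beta,\rho}(w)\ge0\quad\Longrightarrow\quad\Delta_{\beta',\rho}(w)\ge0\ \text{ for }\beta\le\beta'\le\gamma_2.\tag{19}$$
Taking $\beta=0$ and $w=\rho_c$ proves $\rho^*\le3\rho_c$.

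Next take $\rho=\rho_c$. Since $g$ is locally Lipschitz, $\Delta_{\beta,\rho}<\Delta_0<0$ on a left neighbourhood of $\rho$ that does not depend on $\beta>0$. For small $\beta$, continuity gives $\Delta_{\beta,\rho}<0$ on the rest of $[0,\rho)$. This negativity persists when $\rho$ is slightly increased, so $\rho^*>\rho_c$.

**Consistency for $\rho>\rho^*$.** By Proposition 3 and weak compactness, it suffices to prove the following. Every $\mu$ on $[\rho,1]$ with $|\mu|\le\alpha$ has $\Delta_\mu(w)>0$ for some $w\in(0,\rho)$. This is clear for $\mu=0$, so assume $\mu\ne0$.

Fix $\rho_1\in(\rho^*,\rho)$. For $\beta\in(0,\alpha)$, the set $I_\beta=\{w:\Delta_{\beta,\rho_1}(w)\ge0\}$ is a nonempty compact subset of $(0,\rho_1)$. We claim that it is an interval.

By (4), the functions $u+\gamma_2$, $u+\gamma_1$ and $u+1$ have unique zeros $w_1\le w_2<w_3$ in $(0,\rho_1)$, and $I_\beta\subset(0,w_1)$. The map $\psi$ is a quartic polynomial divided by $w(w-w_3)^2$, so $\psi'$ has at most five zeros, counted with multiplicity. One lies in $[w_1,w_2]$, since $\psi$ vanishes at both endpoints. Another lies in $(w_3,\infty)$, since $\psi\to+\infty$ at both ends. On $(0,w_1)$, the derivative $\psi'$ has the sign of $\Delta_{\beta,\rho_1}$ and is negative near both endpoints. Each component of $I_\beta$ uses at least two of the remaining three zeros, which proves the claim.

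For $0<w<\rho_1$, put
$$\beta(w)=\int\frac{s(\rho_1-w)}{\rho_1(s-w)}\,d\mu(s).$$
This function decreases strictly from $|\mu|$ to $0$. At the point $w$, the measures $\mu$ and $\beta(w)\delta_{\rho_1}$ have the same value of $u$, and $\mu$ has the larger $u'$. Hence $\Delta_\mu(w)>\Delta_{\beta(w),\rho_1}(w)$, and it suffices to find $w\in I_{\beta(w)}$.

Suppose there is none. Each $w$ then lies strictly to the left or strictly to the right of $I_{\beta(w)}$. Both conditions are open, so the same one holds for all $w$.

It cannot be the left. Indeed, a fixed $w_0\in(\rho_c,\rho_1)$ belongs to $I_{\beta(w)}$ for all $w$ close to $\rho_1$.

It cannot be the right either. Otherwise some $w'<\rho_1/3$ belongs to $I_{\beta(\rho_1/3)}$, and (19) gives $w'\in I_{\beta(w')}$. ∎

## APPENDIX F
## PROOF OF PROPOSITION 5: DETERMINISTIC PENALTIES

*Proof:* For small $\gamma$ we have $\tau\gamma>3\rho_c$, so Corollary 1 gives the first statement. For the second, put $r=\lfloor\gamma n/2\rfloor$ and compare two populations in the class.

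The first has $r-1$ correlations, which we may take arbitrarily close to one for each $n$. In the limiting case the row spaces share $r-1$ directions. Projecting these out leaves independent views of dimension $p-r+1$ in $\mathbb R^{n-r+1}$. In this null model, the largest squared sample correlation converges to $4\gamma'(1-\gamma')$, where $\gamma'=\gamma/(2-\gamma)$ [6, Theorem 1.5 of arXiv:1704.02408]. So we can arrange that $\hat k_r^2$ converges in probability to this value, which is $2\gamma+O(\gamma^2)$.

The second population has $r$ squared correlations equal to $\tau\gamma$. By Appendices C and E, w.o.p. there is a gap of constant width below $\hat k_r$. Apply Lemmas 3 and 4 at the largest grid point $t\le\hat k_r-1/J$. Since $0<N(t)=r<q$, we have $a,b>0$ and $0<w<\tau\gamma$. Lemma 2 and (9) give
$$\Delta(w)>0,\qquad\hat k_r^2=\psi(w)+o(1).$$

Now use the scaling (3) with $\sigma=1/2$. As $\gamma\to0$, any limit point $v$ of the set $\{\Delta\ge0\}$ lies in $(0,1)$ and satisfies
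$$\tau v\ge1+\frac{3v-1}{2(1-v)^2}\ge\frac12 .$$
Write $v=\sin^2\varphi$. Since $\tau<4$ and $2\sqrt2\sin\varphi\cos\varphi\le\sin\varphi+\cos\varphi$,
$$0\le\sqrt{2\tau v}-1<\tan\varphi=\sqrt{v/(1-v)} .$$
Squaring gives $\tau v+1-\frac1{2(1-v)}<\sqrt{2\tau v}$. The left side is the limit of $1+u/\gamma$, which is nonnegative. Therefore
$$\lim\frac\psi\gamma=\frac1{\tau v}\Big(\tau v+1-\frac1{2(1-v)}\Big)^2<2 .$$

By compactness, for each small $\gamma$ there is a constant $t_0$ such that $\hat k_r>t_0$ under the first population and $\hat k_r<t_0$ under the second, each with probability tending to one.

Let $\chi_n=\mathrm{pen}_n(r)-\mathrm{pen}_n(r-1)$. Correct selection requires $\phi_n(\hat k_r)\le\chi_n$ under the first population and $\phi_n(\hat k_r)\ge\chi_n$ under the second. If $\phi_n(t_0)\ge\chi_n$, the first requirement fails with probability $1-o(1)$. Otherwise the second does. ∎
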